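# How Much Does a Deliberate Rater Help Posterior Sampling? Tight Simple Regret Rates for PSPL

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Sampling for Preference Learning (PSPL) learns a policy by asking a rater to compare the trajectories of two independent posterior samples. A more *deliberate* rater, meaning one with a larger Bradley–Terry parameter $\beta$, makes fewer mistakes but reveals less about the size of a reward gap. We determine the net effect for known deterministic dynamics, Gaussian priors in dimension $d$, and a rater who knows the reward. Up to logarithms, the worst-case Bayesian simple regret of the posterior-mean policy after $K$ episodes is $\frac{d}{\sqrt K}(\beta^{-1}+\beta^{-1/2}+d^{-1/4})$, so the benefit of deliberateness ends at $\beta=\sqrt d$. We also find the tight rate of the last posterior sample, which does not improve anywhere on $1\le\beta\le\sqrt K/d$. The maximum a posteriori policy can have constant regret once $\beta$ is polylogarithmic in $K$. No term of our bounds is exponential in $\beta$.

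## 1 Introduction

Preference-based reinforcement learning replaces numerical rewards with comparisons of trajectories. Careful raters cost more than careless ones, so it matters what their care buys. Agnihotri et al. (2025) model this care by a deliberateness parameter $\beta$. They propose PSPL for best policy identification and report that its regret falls as $\beta$ grows.

It is not clear that the regret must fall. A very deliberate rater tells the learner which trajectory is better and almost nothing about the margin. Such a rater is useful only on close comparisons, and PSPL makes no effort to produce them. We ask: *how does the simple regret of PSPL depend on $\beta$?*

For $K\ge d^3$ and $d\ge\log^7K$, the worst-case rates are as follows, up to logarithms.

| Deliberateness | Posterior mean | Last sample |
|---|---|---|
| $d/\sqrt K\le\beta\le1$ | $d/(\beta\sqrt K)$ | $d/(\beta\sqrt K)$ |
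| $1\le\beta\le\sqrt d$ | $d/\sqrt{\beta K}$ | $d/\sqrt K$ |
| $\sqrt d\le\beta\le\sqrt K/d$ | $d^{3/4}/\sqrt K$ | $d/\sqrt K$ |
| $\sqrt K/d\le\beta\le\sqrt K/d^{1/4}$ | $d^{3/4}/\sqrt K$ | $(d^2/(\beta K))^{1/3}$ |
| $\beta\ge\sqrt K/d^{1/4}$ | $d^{3/4}/\sqrt K$ | $d^{3/4}/\sqrt K$ |

We prove (i) upper bounds for every Gaussian prior, trajectory set and offline dataset, (ii) matching lower bounds on tabular MDPs of polynomial size, and (iii) a failure of the maximum a posteriori (MAP) output. The first two also give the tight cumulative regret of dueling posterior sampling in this model.

**Related Work.** Comparing two independent posterior samples is the Dueling Posterior Sampling rule of Novoseller et al. (2020), whose analysis is asymptotic. In the bound stated by Agnihotri et al. (2025), $\beta$ enters only through an offline error probability. We do not use that bound.

Finite-time guarantees for related randomized methods (Wu and Sun, 2024; Li et al., 2024; Feng and Fu, 2025) depend polynomially on the inverse slope of the link, which is $e^{\Theta(\beta)}$. Optimistic algorithms confine this factor to an additive term (Di et al., 2025; Ben Yahmed et al., 2026; Zhang et al., 2026). For example, the average regret of Zhang et al. reads $\tilde O(d/\sqrt{\beta K}+e^{O(\beta)}d^2/K)$ for unit-norm parameters and features. Chen et al. (2025) design an algorithm whose bound grows polynomially with the reward range. These four results are frequentist and cover contexts or general reward classes, so ours do not imply them.

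Dong et al. (2019) and Gouverneur et al. (2024) study the slope dependence of Thompson sampling in logistic bandits, where regret is measured in success probability. Russo (2016) shows that Thompson sampling explores too little for best-arm identification. To our knowledge, no earlier work gives matching bounds in $\beta$ for posterior sampling from preferences.

## 2 Preliminaries

**Trajectories.** We consider a finite episodic MDP with known deterministic transitions and a fixed initial state, as in token generation from a fixed prompt. Let $\mathcal X\subset\mathbb R^d$ be the set of embeddings of feasible trajectories. We identify a deterministic policy with its point $x\in\mathcal X$. Its return is $\langle\theta,x\rangle$, where $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ and $\Sigma_0$ may be singular. Let $x(\theta)$ be a maximizer, with ties broken by a fixed order.

**Rater.** The rater knows $\theta$, which is the case $\lambda=\infty$ of Agnihotri et al. It prefers $x$ to $y$ with probability
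$$\sigma_\theta(x,y)=\sigma(\beta\langle\theta,x-y\rangle),\qquad \sigma(u)=1/(1+e^{-u}),\qquad 0<\beta<\infty .$$
An offline dataset may contain any number of labelled pairs, with the pairs chosen independently of $\theta$.

**Normalization.** Let $R(\theta)=\max_{x,y\in\mathcal X}\langle\theta,x-y\rangle$. We assume $\mathbb ER(\theta)\le1$. This only fixes units: if $\mathbb ER=r$, replace $\beta$ by $r\beta$ and multiply the regret by $r$.

**Objective.** The Bayesian simple regret of an output $\hat x$ is $\mathbb E\langle\theta,x(\theta)-\hat x\rangle$.

## 3 The PSPL Algorithm and Its Outputs

Let $\nu_k$ be the exact posterior given the data $\mathcal D_k$ available before episode $k$. In episodes $k=1,\dots,K$, PSPL draws $\theta^{(0)},\theta^{(1)}$ independently from $\nu_k$. It then asks the rater to compare $x(\theta^{(0)})$ with $x(\theta^{(1)})$. We study three outputs.

- **Mean:** the optimal policy for the mean of $\nu_{K+1}$. No other function of the data has smaller Bayesian simple regret.
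- **Sample:** the optimal policy for a draw from $\nu_{K+1}$. Algorithm 2 of Agnihotri et al. approximates this output.
- **MAP:** the optimal policy for the mode of $\nu_{K+1}$, as in their Algorithm 1.

We write $\mathrm{SR}^{\rm mean}_K$, $\mathrm{SR}^{\rm sample}_K$ and $\mathrm{SR}^{\rm MAP}_K$ for their regrets.

## 4 Theoretical Analysis

Put $\varepsilon=d/\sqrt K$ and
$$\Psi_{\rm mean}=\varepsilon\left(\frac1\beta+\frac1{\sqrt\beta}+\frac1{d^{1/4}}\right),\qquad
\Psi_{\rm sample}=\Psi_{\rm mean}+\min\left\{\varepsilon,\ (\varepsilon^2/\beta)^{1/3}\right\}.$$
Throughout, $c$ and $C$ denote positive absolute constants. Proofs are in the Appendix.

### 4.1 Upper bounds

Let $T=\max\{d,K,\beta,1/\beta,T_0\}$ and $L=C_0\log T$, where first $C_0$ and then $T_0$ are chosen as large absolute constants. We write $a\lesssim b$ for $a\le L^Cb$.

For a law $\nu$ of $\theta$, let $q$ be the law of $x(\theta)$. Let $m$ be the mean of $\nu$, and put $g(x)=\langle m,x\rangle$.

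The analysis has two steps. We first show that almost all plausible parameters come to agree about the comparisons PSPL makes. We then show that such agreement forces small regret.

**Definition 4.1.** For $\delta\ge1/T$, a log-concave law $\nu$ is *$\delta$-settled* if $\mathbb E_\nu R\le L$ and some set $G$ with $\nu(G^c)\le T^{-30}$ satisfies
$$\mathbb E_{q\otimes q}(\sigma_\theta-\sigma_{\theta'})^2\le\delta\qquad\text{for all }\theta,\theta'\in G .$$

**Lemma 4.2.** There are $\mathcal D_k$-measurable numbers $\delta_k$ with $\frac1K\sum_{k\le K}\mathbb E\delta_k\lesssim d/K$ such that each $\nu_k$ is $\delta_k$-settled with probability at least $1-T^{-10}$.

An information ratio argument would give agreement on average over $\theta,\theta'$. The next lemma needs it for almost every pair, because the parameters that cause regret may be rare.

**Lemma 4.3.** Let $\nu$ be $\delta$-settled. Suppose $U,W\subset\mathcal X$ satisfy $q(U),q(W)\ge p$ and $\min_Ug-\max_Wg\ge\gamma\ge1/(2\beta)$. Then
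$$p^2\lesssim\delta\left(\sqrt d+\frac d{1+\beta p\gamma}\right).$$

In words, a settled posterior cannot keep sampling a group of apparently poor policies. Comparisons between $U$ and $W$ may teach nothing, but PSPL also compares members of $W$ with one another. Enough of those comparisons are close.

**Theorem 4.4.** For every instance and all $d,K,\beta$,
$$\mathrm{SR}^{\rm mean}_K\lesssim\Psi_{\rm mean},\qquad \mathrm{SR}^{\rm sample}_K\lesssim\Psi_{\rm sample}.$$

The bounds do not depend on the horizon, the numbers of states and actions, or the conditioning of $\Sigma_0$.

### 4.2 Lower bounds

Here $\ell=\log K$, the budget $K$ exceeds an absolute constant, and $\gtrsim$ hides only powers of $\ell$.

In the hard instance, a policy chooses a stake and then attempts a task with about $d$ unknown parameters. A positive stake is plausibly optimal with small probability $p$. The task is learned only when both samples choose the same positive stake.

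**Lemma 4.5.** Let $\ell^7\le d\le K$ and $\max\{\ell^4/\beta,K^{-1/2}\}\le b\le1/\ell$. There are an instance without offline data and a number
$$p\gtrsim\min\left\{b,\ \varepsilon\big(d^{-1/4}+(\beta b)^{-1/2}\big)\right\}$$
with the following property. After any $k\le K$ episodes of PSPL, every output has regret at least $pb/200$, and a posterior sample has regret at least $p/100$.

**Theorem 4.6.** Let $\ell^7\le d\le K$ and $\beta>0$. Over instances with $\mathrm{poly}(d)$ states and actions,
$$\sup\mathrm{SR}^{\rm mean}_K\gtrsim\min\{1,\Psi_{\rm mean}\},\qquad \sup\mathrm{SR}^{\rm sample}_K\gtrsim\min\{1,\Psi_{\rm sample}\}.$$

The hard instance for the sample has this regret in every episode up to $K$. Summing Theorem 4.4 over episodes gives the matching upper bound, since $\sqrt K\,\Psi_{\rm sample}$ is nondecreasing in $K$.

**Corollary 4.7.** In the same range, the worst-case Bayesian cumulative regret of PSPL is $K\min\{1,\Psi_{\rm sample}\}$, up to powers of $L$. In particular it is $\tilde O(d\sqrt K)$ for all $\beta\ge1$.

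The MAP output has no such guarantee. A deliberate rater's labels are explained almost as well by a shrunken reward vector, and the mode of the posterior prefers that vector.

**Proposition 4.8.** If $\beta\ge\ell^6$, there is a bandit with $\lceil13\ell\rceil+1$ independent arms on which $\mathrm{SR}^{\rm MAP}_K\ge c$.

**Remark 4.9.** Theorem 4.4 cannot hold for general stochastic dynamics, for any algorithm. Consider a choice between a sure return $0$ and a fair lottery over two independent centered Gaussian returns $z_1,z_2$. When $\beta=K^2$, with probability $1-o(1)$ the labels reveal only the order of $0,z_1,z_2$. This order need not determine the sign of $z_1+z_2$, so the regret is bounded below by a constant. Knox et al. (2024) observed this kind of non-identifiability.

## 5 Conclusion

With deterministic dynamics, PSPL needs no modification to avoid an exponential cost in the rater's deliberateness. Its worst-case gain from deliberateness beyond $\beta=1$ is, however, only a factor $d^{1/4}$. The output rule matters, and the posterior mean should replace the mode.

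Our upper bounds assume exact sampling and a fully knowledgeable rater, and they hide powers of $\log\beta$. We leave open finite knowledgeability and the sharp rates for $d<\log^7K$.

# Appendix

## A.1 Tools

We use three facts about log-concave laws.

- **(F1)** Linear images and conditionings on convex sets are log-concave. If $\psi$ is concave, then $t\mapsto\Pr(\psi\ge t)$ is log-concave (Prékopa, 1973).
- **(F2)** A real log-concave $Z$ with standard deviation $\rho>0$ has density at most $1/\rho$. Each side of its mean has probability at least $1/e$ (Lovász and Vempala, 2007). Also $\Pr(|Z|\le t\,\mathbb E|Z|)\le Ct$ (Latała, 1999).
- **(F3)** Every seminorm $N$ satisfies $\Pr(N>t\,\mathbb EN)\le Ce^{-ct}$ (Borell, 1974).

All posteriors are log-concave because $\log\sigma$ is concave. In A.1–A.4, *negligible* means at most $T^{-100}$.

Let $\rho(x,y)$ be the standard deviation of $\langle\theta,x-y\rangle$ under $\nu$. Apply (F3) to the Mahalanobis norm of $\theta-m$. Outside a negligible set,
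$$|\langle\theta-m,x-y\rangle|\le L\sqrt d\,\rho(x,y)\quad\text{for all }x,y.\tag{1}$$
If $\nu$ is settled, then $g$ has range at most $L$, we have $\rho\le CL$, and $\mathbb E_\nu[R\,\mathbf 1\{R>L^2\}]$ is negligible.

A subscript $\mathcal C$ denotes conditioning $\nu$ on a convex set $\mathcal C$. The law $q$ always refers to the unconditioned $\nu$. If $\nu$ is $\delta$-settled and $\nu(\mathcal C)\ge T^{-20}$, then
$$\mathbb E_{q\otimes q}\operatorname{Var}_{\nu_{\mathcal C}}(\sigma_\theta)\le\delta/2+T^{-10}\le\delta.\tag{2}$$

**Lemma A.1.** Let $Z$ be log-concave with mean $\Delta$ and standard deviation $\rho$. Let $v=\operatorname{Var}\sigma(\beta Z)$.

(a) If $\Delta\le\rho/4+1/\beta$, then $v\ge c\min\{1,\beta\rho\}^2\Pr(Z\ge-1/\beta)$.

(b) If $|\Delta|\le\rho/4+1/\beta$, then $v\ge c\min\{1,\beta\rho\}^2$.

*Proof.* Assume $\rho>0$, and let $z$ be the median. We use $v=\frac12\mathbb E(\sigma(\beta Z)-\sigma(\beta Z'))^2$, where $Z'$ is an independent copy.

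- If $|z|\le2/\beta$, then $\Pr(Z\ge z+\rho/4)\ge1/4$ by (F2), so $v\ge c\min\{1,\beta\rho\}^2$.
- If $z<-2/\beta$, then $v\ge c\Pr(Z\ge-1/\beta)$.
- If $z>2/\beta$, then $v\ge c\Pr(Z\le1/\beta)\ge c\Pr(Z\le\Delta-\rho/4)\ge c(1/e-1/4)$.

This proves (a). Under the hypothesis of (b), symmetry also gives $\Pr(Z\ge-1/\beta)\ge1/e-1/4$. ∎

**Resampling.** Let $\theta\sim\nu$ and $X=x(\theta)$. Given disjoint events $E_1,\dots,E_M$, called *blocks*, define $X'$ on $E_i$ as a fresh draw from the law of $X$ given $E_i$.

**Lemma A.2.** Let $\nu$ be $\delta$-settled, let $\nu(\mathcal C)\ge T^{-20}$, and let the blocks lie in $\mathcal C$. Suppose $g_{\mathcal C}(X)$ varies by at most $s/4+1/\beta$ on each block. Then
$$\Pr\Big(\theta\in\bigcup_iE_i,\ \rho_{\mathcal C}(X,X')>s\Big)\le C\sqrt{M\delta}\,\Big(1+\frac1{\beta s}\Big).$$

*Proof.* Let $p_i=\nu(E_i)$ and $\pi_i=\Pr(\rho_{\mathcal C}(X,X')>s\mid E_i)$. The left side equals $\sum p_i\pi_i\le(M\sum p_i^2\pi_i)^{1/2}$.

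The sum $\sum p_i^2\pi_i$ is at most the $q\otimes q$-mass of the pairs with $\rho_{\mathcal C}(x,y)>s$ and $|g_{\mathcal C}(x)-g_{\mathcal C}(y)|\le s/4+1/\beta$. By Lemma A.1(b) and (2), that mass is at most $C\delta(1+1/(\beta s))^2$. ∎

## A.2 Proof of Lemma 4.2

For $i\le k$ let $\psi_{i,k}=\log(d\nu_k/d\nu_i)$. This is a concave function of $\theta$.

**Total information.** We smooth $\theta$, in the manner of the quantization in Gouverneur et al. (2024). Let $\tilde\theta=\theta+T^{-2}(\theta^\circ-\mu_0)$, where $\theta^\circ$ is an independent prior draw. Since $\log\sigma$ is 1-Lipschitz, the chain rule gives
$$\mathbb E\psi_{1,K}(\theta)=I(\theta;\mathcal D_K\mid\mathcal D_1)\le I(\theta;\tilde\theta)+K\beta\,\mathbb ER(\theta-\tilde\theta)\le\tfrac d2\log(1+T^4)+2 .$$

**Epochs.** Put $\eta=1/(40L)$. The first epoch starts at time $1$. A new epoch starts whenever the posterior is more than $\eta$ in total variation from the posterior at the start of the current epoch.

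The expected Kullback–Leibler divergences between these stopping times, capped at $K$, sum to $\mathbb E\psi_{1,K}(\theta)$. By Pinsker's inequality each completed epoch contributes at least $2\eta^2$. Hence the expected number of epochs is $\lesssim d$.

If $k$ lies in the epoch starting at $j$, put $\delta_k=150L/(k-j+1)$. Each epoch contributes at most $CL^2$ to $\sum_k\delta_k$, so $\sum_k\mathbb E\delta_k\lesssim d$.

**Posteriors within an epoch.** Let $j\le i\le k$ and $F(t)=\nu_i(\psi_{i,k}\ge t)$. We have
$$\mathbb E_{\nu_i}(e^{\psi_{i,k}}-1)_+=\mathbb E_{\nu_i}(1-e^{\psi_{i,k}})_+\le2\eta .$$
Markov's inequality gives $F(1/L)\le0.05$ and $F(-1/L)\ge0.9$. Since $F$ is log-concave, $F(t)\le e^{-Lt}$ for $t\ge1/L$. Integrating against $e^t$,
$$\nu_k(\psi_{i,k}>1)\le Ce^{-L}.\tag{3}$$

**Agreement.** We use the standard Hellinger exponential inequality (see Zhang, 2006). Let $\bar\sigma_i=\mathbb E_{\nu_i}\sigma_\theta$ and $h_i(\theta)=\frac12\mathbb E_{q_i\otimes q_i}(\sigma_\theta-\bar\sigma_i)^2$.

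For $a,b\in[0,1]$ we have $\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1-\frac12(a-b)^2$. Therefore
$$\mathbb E[e^{-\psi_{i,i+1}(\theta)/2}\mid\theta,\mathcal D_i]\le e^{-h_i(\theta)}.$$
Iterate this, then apply Markov's inequality and a union bound over the starting time. With probability at least $1-Ke^{-L}$, the true parameter satisfies
$$\sum_{i=j}^{k-1}h_i(\theta)\le\psi_{j,k}(\theta)/2+L.\tag{4}$$

Let $G$ be the set of parameters that satisfy (4) and have $\psi_{i,k}\le1$ for all $j\le i\le k$. Then $\mathbb E\nu_k(G^c)\le CKe^{-L}$. By (F3) and Jensen's inequality, also $\mathbb E\exp(c\,\mathbb E_{\nu_k}R)\le C$. So with probability at least $1-T^{-10}$, both $\nu_k(G^c)\le T^{-30}$ and $\mathbb E_{\nu_k}R\le L$.

For $\theta,\theta'\in G$ put $f=(\sigma_\theta-\sigma_{\theta'})^2$. By (4), $\sum_{i=j}^{k-1}\mathbb E_{q_i\otimes q_i}f\le9L$. Since $\nu_k\le e\,\nu_i$ on $G$,
$$\mathbb E_{q_k\otimes q_k}f\le e^2\,\mathbb E_{q_i\otimes q_i}f+2T^{-30}.$$
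Averaging over $i$ gives $\mathbb E_{q_k\otimes q_k}f\le\delta_k$. The case $k=j$ is trivial. ∎

## A.3 Proof of Lemma 4.3

Assume $p\ge1/T$, since otherwise the claim is trivial. Put $\Lambda=\sqrt d+d/(1+\beta p\gamma)$. We choose small absolute constants $c_1$ and then $c_2$ below.

Say that $x$ *upsets* $y$ under $\theta$ if $\sigma_\theta(x,y)\ge\sigma_m(x,y)+c_2$. For each pair, (F2) shows that a draw $\theta'\sim\nu$ lies in $G$ and has $\sigma_{\theta'}(x,y)\le\sigma_m(x,y)$ with probability at least $1/3$. Hence
$$(q\otimes q)\{(x,y):x\text{ upsets }y\text{ under }\theta\}\le C\delta\qquad\text{for every }\theta\in G.\tag{5}$$
We show that a suitable resample of an optimal policy in $W$ usually causes an upset.

Let $n=\lceil L^3\rceil$. Independently draw $y_0\sim q(\cdot\mid U)$, points $y_1,\dots,y_n\sim q(\cdot\mid W)$, and $\theta\sim\nu(\cdot\mid x(\theta)\in W)$. Put $X=x(\theta)$.

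Fix a total order on $\mathcal X$ that refines $g$, and sort $y_1,\dots,y_n$ from highest to lowest. Let $J$ be the number of them ranked at or above $X$. By exchangeability, $\Pr(J=0)\le1/(n+1)$.

Put $\zeta_0=c_1(1/\beta+p\gamma)$, and call $2^i\zeta_0$, $0\le i\le L$, the *scales*. For a scale $\zeta$, define the convex set
$$\mathcal C_{j,\zeta}=\{\theta:\text{the returns of }y_0,\dots,y_j\text{ differ by at most }\zeta\}.$$
The *cell* of $\theta$ is $(J,\zeta)$, where $\zeta$ is the least scale with $\theta\in\mathcal C_{J,\zeta}$. It exists whenever $R(\theta)\le L^2$.

There are $\lesssim1$ cells. We discard those with $\nu(\mathcal C_{j,\zeta})<T^{-20}$, which costs probability at most $T^{-10}$.

**Step 1: localization.** Call $X$ *tame* if the following holds for every scale with $\nu(\mathcal C_{J,\zeta})\ge T^{-20}$: adding $X$ to the list $y_0,\dots,y_J$ retains at least half the mass of $\mathcal C_{J,\zeta}$.

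We use a leave-one-out count, as in the sampling lemma of Gärtner and Welzl (2001). Starting from $y_0$, insert the $n+1$ exchangeable points $X,y_1,\dots,y_n$ in sorted order. At each scale, at most $1+20\log_2T\le L$ insertions can halve a mass that is at least $T^{-20}$. A point that has a duplicate is always tame. Hence $X$ fails to be tame with probability at most $L(L+1)/(n+1)$.

Let $X$ be tame and $\mathcal C=\mathcal C_{J,\zeta}$. Under $\nu_{\mathcal C}$, the returns of the fixed points $X$ and $y_0$ are within $\zeta$ with probability at least $1/2$. By (F2), $|g_{\mathcal C}(X)-g_{\mathcal C}(y_0)|\le C\zeta$.

**Step 2: the resample is nearly optimal.** Condition on the $y_i$. In the cell $(j,\zeta)$ put $s=\zeta/(8L\sqrt d)$. Split the tame part of the cell into blocks on which $g_{\mathcal C}(X)$ varies by at most $\min\{\zeta/8,\ s/4+1/\beta\}$.

By Step 1 and $\beta\zeta\ge c_1$, this takes $M\lesssim\min\{\sqrt d,\beta\zeta\}$ blocks. Consequently
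$$M\big(1+1/(\beta s)\big)^2\lesssim\sqrt d+d/(\beta\zeta)\lesssim\Lambda .$$
Let $X'$ be the resample. Apply Lemma A.2, apply (1) under $\nu_{\mathcal C}$, and sum over cells. Outside a further event of probability $\lesssim\sqrt{\Lambda\delta}/p$,
$$\langle\theta,X-X'\rangle\le L\sqrt d\,s+\zeta/8=\zeta/4.\tag{6}$$

**Step 3: the resample causes an upset.** Assume (6) and $J\ge1$. The point $X'$ lies in $W$ and has the same $J$ as $X$. Thus $g(X')\le g(y_i)$ for all $i\le J$. There are three cases.

- Suppose $\zeta>\zeta_0$. By minimality of $\zeta$, some $y_i$ with $i\le J$ has return more than $\zeta/2$ below the optimum. So $X'$ beats it by at least $\zeta/4\ge c_1/(4\beta)$. This is an upset for small $c_2$.
- Suppose $\zeta=\zeta_0$ and $p\gamma\le1/\beta$. Then $\langle\theta,X'-y_0\rangle\ge-1/(4\beta)$, whereas $g(X')-g(y_0)\le-1/(2\beta)$. This is again an upset.
- Suppose $\zeta=\zeta_0$ and $p\gamma>1/\beta$. Then $|\langle\theta,y_0-y_1\rangle|\le2c_1p\gamma$. This linear form has $\nu$-mean at least $\gamma$, so the event has $\nu$-mass at most $Cc_1p$ by (F2). Its probability in our experiment is at most $0.1$ for small $c_1$.

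**Step 4: upsets are rare.** The total number of blocks is at most a fixed $\bar M\lesssim\sqrt d$. Blocks of $\nu$-mass below $p/(10\bar M)$ carry probability at most $0.1$.

In every other block, the conditional law of $X'$ is at most $(10\bar M/p)\,q$. Before sorting, each $y_i$ is independent of $\theta$ and has law at most $q/p$. By (5), the probability that $\theta$ lies in $G$ and in such a block, and that $X'$ upsets some $y_i$, is at most $C(n+1)\bar M\delta/p^2$.

Collecting the four steps,
$$0.7\le L^C\big(\sqrt{\Lambda\delta}/p+\sqrt d\,\delta/p^2\big).$$
Since $\Lambda\ge\sqrt d$, this gives $p^2\lesssim\Lambda\delta$. ∎

## A.4 Proof of Theorem 4.4

Fix a $\delta$-settled $\nu$ and put
$$\omega=\sqrt{d\delta}\,(\beta^{-1}+\beta^{-1/2}+d^{-1/4}),\qquad \omega'=\omega+\min\{\sqrt{d\delta},(d\delta/\beta)^{1/3}\}.$$
Let $\theta\sim\nu$ and $X=x(\theta)$. Let $\theta'\sim\nu$ be coupled to $\theta$ in any way, including $\theta'=\theta$. Let $X_0,X_1\sim q$ be independent of each other and of everything else.

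**Step 1: resampling at scale $\gamma$.** For $0<\gamma\le L^2$ put $s=\gamma/(L\sqrt d)$. Partition the whole space into $M\le1+L/(s/4+1/\beta)$ blocks on which $g(X)$ varies by at most $s/4+1/\beta$. Treating $\beta s\ge1$ and $\beta s<1$ separately gives
$$\sqrt{M\delta}\,\big(1+1/(\beta s)\big)\lesssim\omega/\gamma.\tag{7}$$

The resample $X'$ has law $q$. Let $p_i=\nu(E_i)$, and let $X^{(i)}$ be the fresh draw for block $i$. For any indicator function $f$, the Cauchy–Schwarz step of Russo and Van Roy (2016) gives
$$\mathbb Ef(\theta',X',X_0)\le\sum_i\sqrt{p_i\,\mathbb Ef(\theta',X^{(i)},X_0)}\le\sqrt{M\,\mathbb Ef(\theta,X_1,X_0)}.\tag{8}$$

Outside an event of probability $\lesssim\omega/\gamma$, we have
$$|\langle\theta'-m,X-X'\rangle|\le\gamma,\qquad|\langle\theta'-m,X'-X_0\rangle|\le L\rho(X',X_0).\tag{9}$$
The first bound follows from Lemma A.2, (1) and (7). The second follows from (8) and (F3).

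**Step 2: the regret of $x(m)$ is $\lesssim\omega$.** We first claim that
$$\Pr\big(g(X)\le g(X_0)+\gamma,\ \langle\theta,X-X_0\rangle>10L\gamma\big)\lesssim\omega/\gamma.\tag{10}$$
On this event, (9) with $\theta'=\theta$ gives $\langle\theta-m,X'-X_0\rangle\ge8L\gamma$. It follows that
$$\rho(X',X_0)\ge8\gamma,\qquad g(X')-g(X_0)\le\rho(X',X_0)/4+1/\beta,\qquad\langle\theta,X'-X_0\rangle\ge-1/\beta .$$
Let $f$ indicate these three conditions. Lemma A.1(a) and (2) give $\mathbb Ef(\theta,X_1,X_0)\le C\delta(1+1/(\beta\gamma))^2$. Now (8) and (7) prove (10).

Choose $\gamma_0=L^C\omega$ so that the bound in (10) is at most $0.01$. We may assume $\gamma_0\le1$, since the regret is always at most $L$.

The points $y$ with $\nu(g(X)\le g(y))\ge0.8$ have $q$-mass at least $0.2$. By Markov's inequality applied to (10), the set
$$\mathcal Y=\{y:\nu(\langle\theta,X-y\rangle\le10L\gamma_0)\ge0.7\}$$
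therefore has $q(\mathcal Y)\ge0.1$.

Take $y\in\mathcal Y$ and any $x\in\mathcal X$. The variable $\langle\theta,x-y\rangle$ exceeds $10L\gamma_0$ with probability at most $0.3<1/e$. By (F2), $g(x)-g(y)\le10L\gamma_0$.

So the first condition in (10) is automatic when $X_0\in\mathcal Y$ and $\gamma\ge10L\gamma_0$. Integrating (10) over $10L\gamma_0\le\gamma\le L^2$ gives $\mathbb E[\langle\theta,X-X_0\rangle\mid X_0\in\mathcal Y]\lesssim\omega$. The regret of $x(m)$ is no larger.

**Step 3: $\mathbb E\rho(X_0,X_1)\lesssim\omega'$.** Write $\Delta=g(X_0)-g(X_1)$ and $\rho=\rho(X_0,X_1)$.

Pairs with $|\Delta|\le\rho/4+1/\beta$ contribute $\lesssim(1+1/\beta)\sqrt\delta\le\omega$. This follows from Lemma A.1(b), from (2), and from $\rho\le(CL+1/\beta)\min\{1,\beta\rho\}$. All other pairs have $\rho\le4|\Delta|$ and $|\Delta|>1/\beta$.

For $1/(2\beta)\le\gamma\le L$, write $\Pr(|\Delta|>2\gamma)=4p$. On one side of the median of $g$, mass at least $p$ lies more than $\gamma$ away from it. Apply Lemma 4.3 to that set and the opposite half. For $u=p\gamma$ we obtain
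$$u^2\lesssim\delta\sqrt d+d\delta/(1+\beta u).$$
Thus $u\lesssim\omega'$. Summing over the $O(L)$ dyadic values of $\gamma$ proves the claim.

**Step 4: arbitrary couplings.** By (9), for $\gamma\le L^2$,
$$\Pr(|\langle\theta'-m,X-X_0\rangle|>2\gamma)\le L^C\omega/\gamma+\Pr(L\rho(X_0,X_1)>\gamma).$$
The variable on the left is at most $R(\theta')+L$. Integrating over $\gamma\ge1/T$ and using Step 3,
$$\mathbb E|\langle\theta'-m,X-X_0\rangle|\lesssim\omega'.\tag{11}$$

**Step 5: the final outputs.** Fix $k\le K$ and condition on a dataset $\mathcal D_k$ for which $\nu_k$ is $\delta_k$-settled. The final posterior-mean policy is Bayes optimal. Its conditional regret is therefore at most that of the time-$k$ posterior-mean policy, which is $\lesssim\omega$.

Now let $\theta'$ be the final posterior sample. Given $\mathcal D_k$, the pair $(\theta,\theta')$ is exchangeable with marginals $\nu_k$. By (11), its conditional regret is
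$$\mathbb E\langle\theta,x(\theta)-x(\theta')\rangle=\mathbb E\langle\theta-\theta',X\rangle=\mathbb E\langle\theta-\theta',X-X_0\rangle\lesssim\omega'.$$

Unsettled datasets contribute at most $(T^{-10}\,\mathbb ER^2)^{1/2}\le CT^{-5}$. Both $\omega$ and $\omega'$ are concave and increasing in $\delta$. Averaging over $\mathcal D_k$ and $k$, and applying Lemma 4.2, completes the proof. ∎

## A.5 Proof of Lemma 4.5

**The task.** Let $n=d-2$ and $\xi\sim\mathcal N(0,I_n)$. For $a$ in the grid $\{-1,-1+1/n,\dots,1\}^n$, put
$$V(a,\xi)=(2\langle a,\xi\rangle-\|a\|^2)/n .$$
The maximizer $a(\xi)$ is the grid point nearest to $\xi$. The maximum $V^*(\xi)$ is an average of independent terms with mean $\mathbb E[\xi_1^2-(|\xi_1|-1)_+^2]+o(1)=0.849\ldots+o(1)$.

Call $\xi$ *typical* if $\|\xi\|\le1.5\sqrt n$ and $V^*(\xi)\in[0.8,0.9]$. For typical $\xi$ we have $|V|\le4$. Each posterior sample has the prior as its marginal law. So the true $\xi$ and all samples are typical except with probability $CKe^{-cn}$.

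**The instance.** Set
$$M=\Big\lfloor\frac{\min\{\sqrt n,\beta b\}}{20\ell^3}\Big\rfloor,\qquad\kappa=\min\Big\{1,\frac{\beta^2b^2}n\Big\},\qquad p=\min\Big\{\frac b5,\ 10^{-3}\sqrt{\frac{nM}{\kappa K}}\Big\}.$$
Then $M\ge10$ and $p\ge1/K$. Also $M/\kappa\gtrsim\max\{\sqrt d,d/(\beta b)\}$, so $p$ has the stated size. Put $m_0=32Kp^2/M+\ell^2$, and note that $m_0\kappa\le n/1600$.

Let $z\sim\mathcal N(\mu,1)$ be independent of $\xi$. Here $\mu\in[1,\sqrt{2\ell}]$ is chosen so that the density of $z$ at $0$ is $p/b$. On $[-b,b]$ this density lies between $p/(2b)$ and $2p/b$.

A policy chooses a *stake* $t\in\{0,1/M,\dots,1\}$ and then chooses $a_1,\dots,a_n$ in turn. Its return is
$$t\,(bV(a,\xi)-z)-bt^2/2 .$$
One further policy has return $-40z$, and we say its stake is $40$.

Returns are additive over steps and linear in $\theta=(z,\xi,1)$. The state records only the stake and the step. The expected range is $O(\sqrt\ell)$, so dividing all returns by $\ell$ normalizes the instance.

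We compute with undivided returns and deliberateness $\beta/\ell$, and prove the bounds $pb/200$ and $p/100$ in those units. The lemma then holds with $p/\ell$ in place of $p$.

**Concentration.** The posterior of $(z,\xi)$ has a log-concave density with respect to a Gaussian of identity covariance. Under such a law, a 1-Lipschitz function deviates from its mean by $r$ with probability at most $2e^{-r^2/2}$ (Ledoux, 2001).

For typical $\xi$, the map $\xi'\mapsto V(a(\xi'),\xi)$ is within $3/n$ of a $(5/\sqrt n)$-Lipschitz function. So in each episode, except with probability $4e^{-\ell^2/800}$, the grid points $a^{(0)},a^{(1)}$ of the two samples satisfy
$$|V(a^{(0)},\xi)-V(a^{(1)},\xi)|\le\ell/\sqrt n.\tag{12}$$

Call a comparison *matched* if both stakes are equal and lie in $(0,1]$. Call a history *orderly* if the smaller stake won every comparison between different stakes. Let $B_k$ be the event that the first $k-1$ episodes are orderly, satisfy (12), and contain at most $m_0$ matched comparisons.

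**Step 1: few comparisons are matched.** For fixed $\xi$, the likelihood of an orderly history is nondecreasing in $z$. Given $\xi$ and such a history, two things follow. First, $z\ge\mu$ has posterior probability at least $1/2$. Second, the posterior density on $z\le\mu$ is at most twice the prior density.

The best stake in $[0,1]$ is the grid point nearest to $V^*(\xi)-z/b$. Let $\xi$ be typical. Stake $1$ would require $z\le-0.05b$, and then stake $40$ is strictly better. Each stake in $(0,1)$ is optimal only for $z$ in an interval of length $b/M$ inside $[-b,b]$.

So after an orderly history, a sample is typical and picks a given stake in $(0,1]$ with probability at most $4p/M$. A matched comparison of typical samples has probability at most $16p^2/M$.

Let $N$ count such comparisons played from orderly histories. Then $\mathbb Ee^N\le e^{32Kp^2/M}$, so $\Pr(N>m_0)\le e^{-\ell^2}$.

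**Step 2: the task is not learned.** Define a second law $Q$. The learner uses the same rule, but the smaller stake always wins and equal stakes are decided by a fair coin. Under $Q$, the parameter $\xi$ is independent of everything the learner sees or draws.

Let $w_i$ be the true log-odds of the observed outcome of matched comparison $i$. On orderly histories before episode $k$, the true law is at most $D_k\,Q$, where $D_k=\prod_i2\sigma(w_i)$.

For a fair sign, $\mathbb E(2\sigma(\pm w))^2=1+\tanh^2(w/2)$. Thus $D_k^2/\prod_i(1+\tanh^2(w_i/2))$ is a $Q$-martingale of mean one. Under (12), $|w_i|\le\beta b/\sqrt n$, so each factor of the denominator is at most $e^\kappa$. Hence
$$\mathbb E_Q[D_k^2\mathbf 1_{B_k}]\le e^{m_0\kappa}\le e^{n/1600}.$$

Let $a$ be any grid point computed from the first $k-1$ episodes and the learner's randomness. A Gaussian tail bound gives $Q(V(a,\xi)>0.1)\le e^{-n/800}$. By Cauchy–Schwarz,
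$$\Pr(B_k,\ V(a,\xi)>0.1)\le e^{-n/3200}.\tag{13}$$

**Step 3: the history stays orderly.** Suppose $z\ge0.2b$, the true $\xi$ is typical, (12) holds, and both samples have $V\le0.1$. For stakes $t'<t\le1$, the return of $(t',a')$ exceeds that of $(t,a)$ by at least
$$(t-t')(z-bV(a,\xi))+t'b\,(V(a',\xi)-V(a,\xi))\ge\frac{0.1b}M-\frac{b\ell}{\sqrt n}\ge\frac b{20M}.$$
Every stake in $[0,1]$ beats stake $40$ by at least $39z-4.5b\ge3b$. In both cases the smaller stake loses with probability at most $e^{-\ell^2}$.

Take a union bound over the first episode in which anything fails, using Step 1, (12) and (13). This gives
$$\Pr(z\ge0.2b,\ B_{K+1}^c)\le K^{-10}.\tag{14}$$

**Step 4: regret.** Let $I=[0.2b,0.4b]$, so that $\Pr(z\in I)\ge p/10$. When $z\in I$ and $\xi$ is typical, a stake in $[0.3,0.4]$ earns at least $0.075b$.

By (13) and (14), outside an event of probability $2K^{-10}$, any output has nonpositive return when $z\in I$. Its regret is therefore at least $pb/200$.

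Now let $(z',\xi')$ be a posterior sample. By Step 1 and (14),
$$\Pr(z\in I,\ z'\ge1,\ \xi\text{ and }\xi'\text{ typical})\ge p/21 .$$
The true parameter and the sample are exchangeable, so the same bound holds for the event with $z'\in I$ and $z\ge1$.

On that event the sample picks a stake in $[0.35,1]$, whose true return is at most $0.35(4b-1)\le-0.3$. Stake $0$ earns $0$. The regret is therefore at least $p/100$. ∎

## A.6 Proof of Theorem 4.6

**Case $\beta\le\ell^5$.** Both rates are at most $\ell^C\varepsilon/\beta$. Use the task of A.5 alone, with return $bV(a,\xi)$ and
$$b=\min\{0.1,\ n/(40\beta\ell\sqrt K)\}.$$
The expected range is at most $6b\le1$.

Treat all $K$ comparisons as matched. Under (12) their squared log-odds sum to at most $K(\beta b\ell)^2/n\le n/1600$, so Step 2 of A.5 applies. With probability $1-o(1)$ the output has $V\le0.1$, while $V^*\ge0.8$. The regret is at least $b/2\gtrsim\min\{1,\varepsilon/\beta\}$.

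**Case $\beta>\ell^5$.** Lemma 4.5 with $b=1/\ell$ gives regret $\gtrsim\min\{1,\Psi_{\rm mean}\}$ for every output.

For the remaining term of $\Psi_{\rm sample}$, put $u=(\varepsilon^2/\beta)^{1/3}$. If $\beta>\sqrt K$, then $u\le d^{2/3}/\sqrt K\le\Psi_{\rm mean}$ and we are done. Otherwise take $b=\min\{1/\ell,\ \ell^4/\beta+u\}$. Since $\varepsilon/\sqrt{\beta u}=u$, Lemma 4.5 gives $\mathrm{SR}^{\rm sample}_K\gtrsim\min\{1,\varepsilon,u\}$. ∎

## A.7 Proof of Proposition 4.8

Let $n=\lceil13\ell\rceil$. Arms $1,\dots,n$ have independent returns $z_i\sim\mathcal N(0,1)$, and arm $0$ has known return $1$. Normalize by the expected range $r\le C\sqrt{\log n}$. In undivided units the deliberateness is $\beta/r\ge n^5$.

Arm $0$ is optimal with prior probability $\Pr(z_1\le1)^n\le K^{-2}$. So PSPL never plays it, except with probability $2/K$. With probability at least $0.9$, the following also hold:

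- $\|z\|^2\le2n$ and $\max_iz_i\ge1+\sqrt{\log n}$;
- all gaps $|z_i-z_j|$ are at least $1/(10n^2)$;
- every comparison of distinct arms is won by the better arm.

Drop self-comparisons, whose likelihood is constant. The mode $\hat z$ minimizes
$$\Phi(w)=\tfrac12\|w\|^2+\sum_k\log\big(1+e^{-(\beta/r)(w_{\text{winner}(k)}-w_{\text{loser}(k)})}\big).$$
On the events above, $\Phi(z/n)\le1/n+Ke^{-n^2/10}<1/2$. Hence $\|\hat z\|<1$, and the MAP output is arm $0$. Its normalized regret on these events is at least $\sqrt{\log n}/r\ge c$. ∎
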